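\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\cav}{\mathrm{cav}}
\newcommand{\vex}{\mathrm{vex}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Approachability with Arbitrarily Many Objectives:\\ The Number of Actions Sets the Rate}
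\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual convergence rates in Blackwell approachability deteriorate with the number of objectives, with the number of actions of the opponent, or with the geometry of the norm. We leave all three unrestricted and fix only the number $A$ of actions of the decision-maker. We show that the best possible rate is then polynomial, with an exponent of order $1/A$. For each target that Mannor, Perchet and Stoltz associate with a response function, a deterministic strategy brings the average mixed payoff within distance $O(T^{-1/A})$ of it, in every normed space and without knowledge of the game. With two actions this is Blackwell's rate $T^{-1/2}$, with an absolute constant. Conversely, known finite games can force a distance of order $T^{-14/A}$. The same games show that, for fixed $A$, the classical bound $\sqrt{(\ln d)/T}$ for $d$ objectives cannot be improved by more than a factor of order $(\ln d)^{14/A}$. When responses are pure, the rate $T^{-1/A}$ extends to realized payoffs against an oblivious opponent, although no law of large numbers is available; against an adaptive opponent no uniform rate exists. Applications to global costs, sample path constraints, arbitrary decision rules and games with incomplete information are given.
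\end{abstract}

\section{Introduction}

The theorem of \citet{Bla56} says that a decision-maker can steer her average payoff vector to a closed convex set as soon as she has a suitable response to each mixed action of her opponent. \citet{MPS14} carried this idea over to unknown games. There, the opponent picks arbitrary payoff vectors, and the target is built in hindsight from a response function $\Psi$. Their strategy reaches this target at rate $T^{-1/4}$ in Euclidean norm. Other norms are handled by comparison with the Euclidean one, at a price that grows with the dimension.

\paragraph{The cost of having many objectives.}
A decision-maker often has few actions and very many objectives: one constraint per scenario, say, or one coordinate per possible outcome. Distances are then measured in supremum norm or in total variation. With $d$ objectives, the standard rates in these two norms are $\sqrt{(\ln d)/T}$ and $\sqrt{d/T}$, even in known games. They are the rates of the law of large numbers in the payoff space, and they say nothing once $d$ is large. We ask at what rate approachability is possible when only the number $A$ of her own actions is bounded.

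\paragraph{A polynomial rate, with an exponent of order $1/A$.}
For payoffs of norm at most $1$, consider the distance between the average mixed payoff and the target that can be guaranteed after $T$ rounds, in the worst case over all normed spaces and all games with $A$ actions. We prove that it lies between
\[
\kappa_A\,T^{-\min\{1/2,\;14/A\}} \qquad\text{and}\qquad 76\,T^{-1/A},
\]
where $\kappa_A>0$ depends only on $A$. The upper bound (Theorem~\ref{th:main}) holds in unknown games and for arbitrary response functions. The lower bound (Theorem~\ref{th:lower}) already holds in known finite games. Thus $\eps^{-\Theta(A)}$ rounds are necessary and sufficient to reach accuracy $\eps$, as $\eps\to0$. For $A=2$ the two bounds match, and the number of objectives costs nothing. For large $A$, in contrast, Theorem~\ref{th:lower} shows that almost all of the factor $\sqrt{\ln d}$ is needed at every horizon $T\geq\ln d$.

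Our strategy keeps a small stock of past rounds. It repeatedly extracts from the stock a weighted group of rounds in which the action played was, up to a small error, the response to the average of the group. This structure also lets us control realized payoffs, in spaces where independent sampling fails (Theorem~\ref{th:pure}).

\paragraph{Short literature review.}
Most approachability strategies learn a direction in the payoff space \citep{Bla56,ABH11,BS15}. In supremum norm this gives the rate $\sqrt{(\ln d)/T}$ \citep{Per15,Kwo21,LNPR22}. \citet{DMMSS23} remove the dependence on $d$, but their bounds involve the dimensions of the action sets of both players. \citet[Section~5.2]{RST11} prove approachability in Banach spaces in which martingales obey a uniform law of large numbers, and show that such an assumption is needed for realized payoffs. For targets defined in hindsight, \citet{MMOSZ26} obtain the Euclidean rate $T^{-1/3}$ in the related setting of opportunistic approachability. One can also go through calibrated forecasts of the opponent's moves, but calibration rates depend on the set of these moves; see \citet{FM26} for recent progress.

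Our proofs borrow several ideas. Brouwer's theorem and a partition of unity were used for deterministic calibration by \citet{KF08}. Keeping a bounded residue at each point of a grid is the idea of the binary forecaster of \citet{ACRS25}, which is the closest antecedent of our strategy. In both works the grid lives in the space of forecasts; ours lives in the space of mixed actions. The coupling of Section~\ref{sec:pure} is a standard form of correlated sampling \citep{KT02,Hol09}. Traversals of trees also drive the swap-regret lower bounds of \citet{DDFG24} and \citet{PR24}, where the number of actions grows with the horizon. The difficulty in Section~\ref{sec:lower} is to keep it fixed.

\paragraph{Outline.}
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:examples} shows on two examples why the usual tools break down. Section~\ref{sec:strategy} describes and analyzes the strategy. Section~\ref{sec:lower} proves the lower bound and discusses the remaining gaps. Section~\ref{sec:appli} gives applications. Two proofs are placed in the appendix.

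\section{Setup, notation, and aim}
\label{sec:setup}

\paragraph{Setting: an unknown game in a normed space.}
Payoffs lie in a real normed space $(E,\|\cdot\|)$, of finite or infinite dimension, and $\dist$ denotes the associated distance. The decision-maker has actions $\cA=\{1,\ldots,A\}$, with $A\geq2$, and mixed actions $\Delta(\cA)$. The moves of the opponent form a convex set $\cK\subset E^{\cA}$, with $\|m_a\|\leq B$ for all $m\in\cK$ and $a\in\cA$. At round $t$ she picks $x_t\in\Delta(\cA)$, he picks $m_t\in\cK$, and then she observes $m_t$. As in \citet{MPS14}, we write
\[
x\odot m=\sum_{a\in\cA}x_a m_a,\qquad
\ol m_T=\frac1T\sum_{t=1}^T m_t,\qquad
\ol r_T=\frac1T\sum_{t=1}^T x_t\odot m_t .
\]
When she plays pure actions $a_t$, her realized average payoff is $\wt r_T=\frac1T\sum_{t\leq T}m_{t,a_t}$. Note that
\begin{equation}
\label{eq:lip}
\|x\odot m-x'\odot m\|\leq B\,\|x-x'\|_1 .
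\end{equation}

\begin{remark}
In a fixed finite dimension, concentration inequalities allow one to pass from $\ol r_T$ to $\wt r_T$, and to estimate $m_t$ from bandit feedback. They are not available here. Full monitoring is therefore an assumption of this article, and pure actions are treated separately, in Section~\ref{sec:pure}.
\end{remark}

\paragraph{Formulation of the aim.}
A response function is any map $\Psi:\cK\to\Delta(\cA)$; no regularity is assumed. For $m\in\cK$ and $r\in E$, let
\[
S^\Psi(m)=\Bigl\{\sum_i\lambda_i\,\Psi(m_i)\odot m_i\;:\;\sum_i\lambda_i m_i=m\Bigr\}
\qquad\text{and}\qquad
D(m,r)=\dist\bigl(r,S^\Psi(m)\bigr),
\]
where all finite convex decompositions of $m$ into elements of $\cK$ are allowed. Given a closed set $\cC\subset E$ with expansions $\cC_\alpha=\{r:\dist(r,\cC)\leq\alpha\}$, the target function of \citet{MPS14} is $\varphi^\Psi(m)=\sup\{\dist(r,\cC):r\in S^\Psi(m)\}$. Since $S^\Psi(m)\subset\cC_{\varphi^\Psi(m)}$,
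\begin{equation}
\label{eq:target}
\dist\bigl(r,\cC_{\varphi^\Psi(m)}\bigr)\leq D(m,r).
\end{equation}
Our aim is to make $D(\ol m_T,\ol r_T)$ small, which handles all sets $\cC$ at once. We need only the following properties of $D$.

\begin{lemma}
\label{lm:convex}
The function $D$ is convex on $\cK\times E$ and $1$-Lipschitz in $r$. It satisfies $D(m,\Psi(m)\odot m)=0$, and $D(m,r)\leq2B$ whenever $\|r\|\leq B$.
\end{lemma}

\begin{proof}
Concatenating decompositions gives $\lambda S^\Psi(m)+(1-\lambda)S^\Psi(m')\subset S^\Psi(\lambda m+(1-\lambda)m')$, and convexity follows from the triangle inequality. The set $S^\Psi(m)$ contains $\Psi(m)\odot m$, whose norm is at most $B$.
\end{proof}

\subsection{Link with known finite games}

A known finite game is a map $r:\cA\times\cB\to E$, extended bilinearly, where $\cB$ is the finite action set of the opponent. It corresponds to $\cK=\{r(\cdot,y):y\in\Delta(\cB)\}$. A closed convex set $\cC$ satisfies Blackwell's \emph{dual condition} if
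\begin{equation}
\label{eq:dual}
\forall\,y\in\Delta(\cB),\quad\exists\,x\in\Delta(\cA):\qquad r(x,y)\in\cC .
\end{equation}
If $\Psi$ selects such responses, then $S^\Psi(m)\subset\cC$, and any bound on $D$ is a bound on the distance to $\cC$.

For lower bounds we take the negative orthant $\cC=\R_-^d$ and the supremum norm, and set
\[
\Val(A,d,T)=\sup_{r}\ \inf_{\text{strategies}}\ \max_{b_1,\ldots,b_T\in\cB}\ \E\,\dist_\infty\bigl(\ol r_T,\R_-^d\bigr).
\]
The supremum is over all finite games $r:\cA\times\cB\to[-1,1]^d$ in which $\R_-^d$ satisfies~\eqref{eq:dual}. Strategies may be randomized, may depend on $r$ and $T$, and observe the actions $b_t$. The results recalled in the introduction give $\Val(A,d,T)=O\bigl(\sqrt{(\ln d)/T}\bigr)$ for $d\geq2$.

\section{Two examples of what goes wrong in general norms}
\label{sec:examples}

In both examples $A=2$ and $E$ is an $\ell_1$ space, with unit vectors denoted by $e$.

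\paragraph{Example 1: sampling errors do not average out.}
Let $m_t=(e_t,-e_t)$ and $\cC=\{0\}$. The mixed action $(1/2,1/2)$ gives $\ol r_T=0$, but every sequence of pure actions gives $\|\wt r_T\|=1$. This is the obstruction identified by \citet{RST11}. It concerns realized payoffs only, and it uses a response that is not pure.

\paragraph{Example 2: blocks of consecutive rounds do not suffice.}
Let $\cK$ be the convex hull of the vectors $(e_{t,a},0)$, with $t\geq1$ and $a\in\{1,2\}$. Let $\Psi(m)$ be the pure action $a$, where $(t,a)$ is the lexicographically largest index in the support of the first component of $m$. The opponent plays $m_t=(e_{t,\sigma_t},0)$, with independent uniform $\sigma_t\in\{1,2\}$.

The strategy of \citet{MPS14} tracks the point $c_T\in S^\Psi(\ol m_T)$ obtained by cutting time into predetermined intervals and applying $\Psi$ to the average of each. If $\ell(t)$ is the last round of the interval containing $t$, then for any strategy
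\[
\E\,\|\ol r_T-c_T\|=\frac1T\sum_{t=1}^T\E\,\bigl|x_{t,1}-\ind_{\{\sigma_{\ell(t)}=1\}}\bigr|=\frac12 .
\]
So this point cannot be tracked. Yet $S^\Psi(\ol m_T)$ is large: a group made of round $t$ and a tiny fraction of a later round $t'$ has response $\sigma_{t'}$. This suggests forming groups adaptively, out of fractions of rounds.

\section{A strategy that clears a stock of past rounds}
\label{sec:strategy}

\subsection{Description and analysis}

Fix $\eps\in(0,1]$. Let $V\subset\Delta(\cA)$ be a maximal set of points at pairwise $\ell_1$-distance at least $\eps$. Every mixed action is within $\eps$ of $V$. The simplex has dimension $A-1$ and diameter $2$, so a comparison of volumes gives
\begin{equation}
\label{eq:net}
2\leq|V|\leq(1+4/\eps)^{A-1}\leq(5/\eps)^{A-1}.
\end{equation}
Put $\beta=(\ln|V|)/\eps$, and associate with each $x\in\Delta(\cA)$ the distribution on $V$ given by
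\[
\pi_v(x)=\frac{\exp(-\beta\|x-v\|_1)}{\sum_{v'\in V}\exp(-\beta\|x-v'\|_1)} .
\]
The quantity $\beta\sum_v\pi_v(x)\|x-v\|_1$ equals the entropy of $\pi(x)$ minus the logarithm of the denominator. It is therefore at most $\ln|V|+\beta\eps$, that is,
\begin{equation}
\label{eq:local}
\sum_{v\in V}\pi_v(x)\,\|x-v\|_1\leq2\eps .
\end{equation}
Moreover, by the triangle inequality,
\begin{equation}
\label{eq:ratio}
\|\xi-x\|_1\leq\frac{\eps}{2\beta}\quad\Longrightarrow\quad\pi_v(\xi)\leq e^{\eps}\,\pi_v(x)\quad\text{for all }v\in V.
\end{equation}

Suppose that a move $m^{[v]}\in\cK$ is attached to each $v\in V$, and write $\wh m(x)=\sum_v\pi_v(x)\,m^{[v]}$. The next lemma provides a mixed action $x$ that is nearly a valid response to the moves attached to its own neighbors.

\begin{lemma}
\label{lm:clear}
There exist $x\in\Delta(\cA)$ and a finite set $Z$ of values of $\Psi$ such that $x\in\co(Z)$ and
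\[
D\bigl(\wh m(x),\,z\odot\wh m(x)\bigr)\leq2B\eps\qquad\text{for all }z\in\co(Z).
\]
\end{lemma}

\begin{proof}
Triangulate $\Delta(\cA)$ with cells of $\ell_1$-diameter at most $\eps/(2\beta)$. Let $F:\Delta(\cA)\to\Delta(\cA)$ be affine on each cell, with $F(\xi)=\Psi(\wh m(\xi))$ at each vertex $\xi$. By Brouwer's theorem, $F$ has a fixed point $x$. Let $Z$ be the set of values of $F$ at the vertices of a cell containing $x$. Then $x=F(x)\in\co(Z)$.

Let $\xi$ be one of these vertices and $z=\Psi(\wh m(\xi))$. By~\eqref{eq:ratio}, $\pi(x)=e^{-\eps}\pi(\xi)+(1-e^{-\eps})\pi'$ for some distribution $\pi'$ on $V$. Hence $\wh m(x)=e^{-\eps}\wh m(\xi)+(1-e^{-\eps})m'$ for some $m'\in\cK$. Lemma~\ref{lm:convex} gives
\[
D\bigl(\wh m(x),z\odot\wh m(x)\bigr)\leq e^{-\eps}\cdot0+(1-e^{-\eps})\,D(m',z\odot m')\leq2B\eps .
\]
The bound extends to $\co(Z)$ by convexity.
\end{proof}

The strategy is stated in Figure~\ref{fig:strategy}. Each clearing empties at least one slot, so an empty slot is available at the start of every round.

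\begin{figure}[ht]
\centering
\begin{minipage}{0.94\textwidth}
\rule{\linewidth}{.5pt}
\small
\emph{Parameter}: a response function $\Psi$.

\smallskip
\emph{For} $j=0,1,2,\ldots$, play block $j$, made of the $n=2^j$ rounds $2^j,\ldots,2^{j+1}-1$, as follows. Set $\eps=\min\{1,5n^{-1/A}\}$ and construct $V$ and $\pi$. Create one empty slot for each $v\in V$. Then, at each round $t$ of the block,
\begin{enumerate}
\item pick $v\in V$ whose slot is empty and play $x_t=v$;
\item observe $m_t$ and store it in this slot: $m^{[v]}=m_t$, with weight $w_v=1$;
\item if all slots are now occupied, perform a \emph{clearing}:
\begin{enumerate}
\item take $x$ as in Lemma~\ref{lm:clear} and let $\tau=\min_{v\in V}w_v/\pi_v(x)$;
\item replace each $w_v$ by $w_v-\tau\,\pi_v(x)$, and empty the slots whose weight becomes $0$.
\end{enumerate}
\end{enumerate}
\rule{\linewidth}{.5pt}
\end{minipage}
\caption{\label{fig:strategy}The clearing strategy.}
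\end{figure}

\begin{theorem}
\label{th:main}
In every normed space and for every response function $\Psi$, the strategy of Figure~\ref{fig:strategy} ensures that, for all $T\geq1$ and all $m_1,\ldots,m_T\in\cK$,
\[
\dist\bigl(\ol r_T,\,S^\Psi(\ol m_T)\bigr)\leq76\,B\,T^{-1/A}.
\]
In particular, $\dist\bigl(\ol r_T,\cC_{\varphi^\Psi(\ol m_T)}\bigr)\leq76\,B\,T^{-1/A}$ for every closed set $\cC$.
\end{theorem}

\paragraph{Comments on the result.}
The strategy uses neither $\cK$, nor $B$, nor $\cC$, nor the norm. A single run therefore satisfies the bound in all norms simultaneously. It is deterministic, so the opponent may see $x_t$ before choosing $m_t$.

The function $\Psi$ is only evaluated on convex combinations of observed moves. One may thus replace $\cK$ by their convex hull in the definition of $S^\Psi$, and the guarantee is strictly opportunistic in the sense of \citet{MMOSZ26}. These authors obtain the rate $T^{-1/2}$ when payoffs are scalar or the opponent's set has dimension at most two, and ask about higher dimensions. Theorem~\ref{th:main} gives this rate in all dimensions when $A=2$. In Euclidean norm with $A\geq4$, it does not improve on earlier exponents.

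The triangulation in Lemma~\ref{lm:clear} can be taken with $O_A\bigl((\eps^{-2}\ln|V|)^{A-1}\bigr)=O_A(n^2)$ cells, and a fixed point is found by solving one linear program per cell. For fixed $A$, a round thus takes polynomially many calls to $\Psi$ and operations on payoff vectors.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Attach to each clearing its weight $\tau$ and the pair
\[
\wh m=\sum_{v\in V}\pi_v(x)\,m^{[v]},\qquad \wh r=\sum_{v\in V}\pi_v(x)\;v\odot m^{[v]} .
\]
By~\eqref{eq:lip} and~\eqref{eq:local}, $\|\wh r-x\odot\wh m\|\leq2B\eps$. Lemma~\ref{lm:clear} with $z=x$ then gives $D(\wh m,\wh r)\leq4B\eps$.

A round stored in slot $v$ had payoff $v\odot m^{[v]}$ and entered with weight $1$, and a clearing only moves weight from the slots to its own pair. Hence, at any time within a block,
\begin{equation}
\label{eq:books}
\sum_t\bigl(m_t,\,x_t\odot m_t\bigr)=\sum_{\text{clearings}}\tau\,(\wh m,\wh r)+\sum_{v\text{ occupied}}w_v\,\bigl(m^{[v]},\,v\odot m^{[v]}\bigr),
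\end{equation}
where $t$ ranges over the elapsed rounds of the block. The weights on the right add up to the number of these rounds, which is at most $n$.

Call \emph{cost} of the block the number obtained from the right-hand side of~\eqref{eq:books} by replacing each pair by its image under $D$. If $n^{1/A}\geq5$, then $|V|\leq n^{1-1/A}$ by~\eqref{eq:net}, and the cost is at most
\[
4B\eps n+2B|V|\leq22\,B\,n^{1-1/A}.
\]
Otherwise it is at most $2Bn\leq10\,B\,n^{1-1/A}$. By convexity of $D$, the quantity $T\,D(\ol m_T,\ol r_T)$ is at most the sum of the costs of the blocks started by time $T$. As $1-1/A\geq1/2$, this sum is at most
\[
22\,B\sum_{j\,:\,2^j\leq T}2^{j(1-1/A)}\leq\frac{22\,B}{1-2^{-1/2}}\,T^{1-1/A}\leq76\,B\,T^{1-1/A}.
\]
The second claim follows from~\eqref{eq:target}.
\end{proof}

\subsection{Can we play pure actions?}
\label{sec:pure}

Example~1 shows that realized payoffs cannot be controlled for all $\Psi$. However, in regret minimization and in most decision problems, $\Psi$ is \emph{pure}: its values are vertices of $\Delta(\cA)$. For such $\Psi$, Lemma~\ref{lm:clear} says that every action in the support of $x$ is nearly a valid response to the whole group. It is then enough that the rounds of a group mostly receive the same pure action.

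To this end, draw independent standard exponential variables $Y_1,\ldots,Y_A$ once and for all, and let $\alpha(x)$ be the action $a$ that minimizes $Y_a/x_a$, with $Y_a/0=+\infty$. Then $\alpha(x)$ has law $x$, and
\begin{equation}
\label{eq:coupling}
\P\bigl(\alpha(x)\neq\alpha(x')\bigr)\leq\|x-x'\|_1 .
\end{equation}
Indeed, $\alpha(x)=\alpha(x')=a$ as soon as $Y_a/\min\{x_a,x'_a\}<Y_{a'}/\max\{x_{a'},x'_{a'}\}$ for all $a'\neq a$. This event has probability at least $\min\{x_a,x'_a\}/\sum_{a'}\max\{x_{a'},x'_{a'}\}$. With $\delta=\|x-x'\|_1$, these lower bounds add up to $(1-\delta/2)/(1+\delta/2)\geq1-\delta$.

\begin{theorem}
\label{th:pure}
Let $\Psi$ be pure. Run the strategy of Figure~\ref{fig:strategy} and play $a_t=\alpha(x_t)$. In every normed space, for every sequence $m_1,m_2,\ldots\in\cK$ fixed in advance and every $T\geq1$,
\[
\E\,\dist\bigl(\wt r_T,\,S^\Psi(\ol m_T)\bigr)\leq110\,B\,T^{-1/A}.
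\]
Moreover, this distance tends to $0$ almost surely.
\end{theorem}

\begin{proof}
Since the sequence is fixed, the mixed actions and the clearings do not depend on the $Y_a$. Identity~\eqref{eq:books} holds for realized payoffs, with $v\odot m^{[v]}$ replaced by $m^{[v]}_{\alpha(v)}$ and $\wh r$ replaced by $\wh r\,'=\sum_v\pi_v(x)\,m^{[v]}_{\alpha(v)}$.

Consider a clearing. The set $Z$ of Lemma~\ref{lm:clear} consists of pure actions and $x\in\co(Z)$, so $Z$ contains $\alpha(x)$. Thus $D(\wh m,\wh m_{\alpha(x)})\leq2B\eps$. By~\eqref{eq:coupling} and~\eqref{eq:local},
\[
\E\,\bigl\|\wh r\,'-\wh m_{\alpha(x)}\bigr\|\leq2B\sum_v\pi_v(x)\,\P\bigl(\alpha(v)\neq\alpha(x)\bigr)\leq4B\eps .
\]
Hence $\E\,D(\wh m,\wh r\,')\leq6B\eps$.

If $n^{1/A}\geq5$, let $X_j=2B|V|+\sum\tau\,D(\wh m,\wh r\,')$, where the sum is over all clearings of block $j$. Otherwise let $X_j=2Bn$. In both cases $X_j$ bounds the cost of block $j$ at all times, and $\E X_j\leq32\,B\,2^{j(1-1/A)}$. For $2^J\leq T<2^{J+1}$ we get
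\[
T\,D(\ol m_T,\wt r_T)\leq\sum_{j\leq J}X_j,\qquad\text{with}\qquad\E\sum_{j\leq J}X_j\leq110\,B\,2^{J(1-1/A)} .
\]
This proves the bound. The variables $2^{-J}\sum_{j\leq J}X_j$ have summable expectations, so they tend to $0$ almost surely.
\end{proof}

The restriction to an oblivious opponent cannot be removed, by this strategy or any other. The following is proved in Appendix~\ref{app:adaptive}.

\begin{proposition}
\label{prop:adaptive}
For every $T$ there is a known finite game with $A=2$ and payoffs in $[-1,1]^d$, $d=4^T$, with the following two properties. The set $\R_-^d$ satisfies~\eqref{eq:dual} with pure responses. An opponent who observes past pure actions can force $\E\,\dist_\infty(\wt r_T,\R^d_-)\geq1/33$ against every strategy.
\end{proposition}

\section{The exponent has to be of order $1/A$}
\label{sec:lower}

One might suspect that the exponent $1/A$ is an artifact of the grid, and that the true rate is $T^{-1/2}$ with a constant depending on $A$. This is not the case.

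\begin{theorem}
\label{th:lower}
For every $A\geq2$ there exists $\kappa_A>0$ such that, for all $d\geq4$ and $T\geq1$,
\[
\Val(A,d,T)\geq\frac{\kappa_A}{\sqrt T}\,\bigl(\min\{\ln d,\,T\}\bigr)^{\max\{0,\;1/2-14/A\}} .
\]
In particular, $\sup_d\Val(A,d,T)\geq\kappa_A\,T^{-\min\{1/2,\,14/A\}}$.
\end{theorem}

\subsection{Construction and analysis of the game}

The building block is the game of prediction with two experts. The decision-maker picks $\zeta\in[-1,1]$, the opponent picks a sign $s$, and the objective indexed by $\sigma\in\{-1,1\}$ pays $s(\sigma-\zeta)$. The dual condition holds: take for $\zeta$ the sign of the mean of $s$. Against $M$ independent uniform signs with sum $\Sigma$, the objective $\sigma=\operatorname{sign}\Sigma$ has expected total payoff
\begin{equation}
\label{eq:signs}
\E|\Sigma|\geq\frac{(\E\Sigma^2)^{3/2}}{(\E\Sigma^4)^{1/2}}\geq\sqrt{M/3}.
\end{equation}

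The opponent would like to play $n$ independent copies of this game in succession, for a total of order $\sqrt{nT}$. But the dual condition requires a single mixed action to answer all copies at once. We therefore give each copy an address, which the decision-maker selects with further coordinates of her mixed action. We then add a penalty that is negative at the addresses of all later copies, so that answering the last copy is enough. The penalty depends on which addresses will be visited, and its conditional expectation is identically zero. The decision-maker, who does not know the future, gains nothing from it.

\paragraph{Step 1: addresses.}
Fix integers $q,k\geq1$ and set
\[
N=k^q,\qquad n=N^q,\qquad\gamma=\tfrac16\,(4qk)^{-2q}.
\]
The copies are indexed by the $n$ words $c=(c_1,\ldots,c_q)\in\{1,\ldots,N\}^q$, ordered lexicographically. The next lemma, proved in Appendix~\ref{app:addresses}, embeds them in a dimension that does not depend on $k$.

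\begin{lemma}
\label{lm:addresses}
There exist points $\theta_c\in[-1,1]^{2q}$ and affine functions $f_{c,0}=0,f_{c,1},\ldots,f_{c,q}$ on $\R^{2q}$, with all coefficients in $[-1,1]$, such that for all words $c,c'$:
\begin{enumerate}
\item[(a)] $f_{c,i}(\theta_{c'})=0$ if $c$ and $c'$ have the same first $i$ letters;
\item[(b)] $f_{c,i+1}(\theta_{c'})\leq5f_{c,i}(\theta_{c'})$ if they do not, and $i<q$;
\item[(c)] $f_{c,q}(\theta_{c'})\geq3\gamma$ if $c'\neq c$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: a random itinerary and its penalties.}
For each word $w$ of length $0,\ldots,q-1$, draw an independent variable $\nu(w)$, uniform on $\{1,\ldots,N\}$. The \emph{itinerary} is the set
\[
\omega=\bigl\{c:\ c_i\leq\nu(c_1,\ldots,c_{i-1})\ \text{for all }i\leq q\bigr\}.
\]
It is the set of leaves of a random tree in which the node $w$ has $\nu(w)$ children. It always contains $(1,\ldots,1)$, and $\E|\omega|=((N+1)/2)^q\geq2^{-q}n$.

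A \emph{history} is a nonempty initial segment of a possible itinerary. We say that $h$ is \emph{on} $\omega$ if it is an initial segment of $\omega$. For $c\in\omega$, define
\[
\xi_i=(N-c_i+1)\,\ind_{\{\nu(c_1,\ldots,c_{i-1})=c_i\}}
\qquad\text{and}\qquad
g_{\omega,c}=-f_{c,q}+\sum_{i=1}^q5^{\,q-i}\,\xi_i\,\bigl(f_{c,i}-5f_{c,i-1}\bigr).
\]
Thus $\xi_i$ is nonzero when the $i$-th node on the way to $c$ is the last child of its parent. This can be read from $\omega$ and $c$.

\begin{lemma}
\label{lm:penalty}
The affine functions $g_{\omega,c}$ have the following properties.
\begin{enumerate}
\item[(a)] $g_{\omega,c}(\theta_c)=0$, and $g_{\omega,c}(\theta_{c'})\leq-3\gamma$ for all $c'\in\omega$ with $c'>c$.
\item[(b)] If $h$ is a history with last word $c$, then $\E\bigl[g_{\omega,c}(\theta)\,\big|\,h\text{ is on }\omega\bigr]=0$ for all $\theta\in\R^{2q}$.
\end{enumerate}
\end{lemma}

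\begin{proof}
(a) All $f_{c,i}$ vanish at $\theta_c$. Let $c'\in\omega$ with $c'>c$, and let $l$ be the first index at which they differ. Evaluate the sum at $\theta_{c'}$. The terms with $i<l$ vanish by Lemma~\ref{lm:addresses}(a). The term $i=l$ vanishes because $\nu(c_1,\ldots,c_{l-1})\geq c'_l>c_l$. The terms with $i>l$ are nonpositive by Lemma~\ref{lm:addresses}(b). What remains is $-f_{c,q}(\theta_{c'})\leq-3\gamma$.

(b) The event that $h$ is on $\omega$ is the intersection of the events $\{\nu(c_1,\ldots,c_{i-1})\geq c_i\}$ with an event that involves only variables $\nu(w)$ for which $w$ is not a prefix of $c$. Conditionally on it, $\nu(c_1,\ldots,c_{i-1})$ is uniform on $\{c_i,\ldots,N\}$, so $\xi_i$ has mean $1$. The expected sum then telescopes to $f_{c,q}-5^qf_{c,0}=f_{c,q}$.
\end{proof}

\paragraph{Step 3: the finite game.}
Assume $A\geq2q+2$. The affine map $x\mapsto\bigl((4q+2)x_a-1\bigr)_{a\leq2q+1}$ sends $\Delta(\cA)$ onto a subset of $[-1,4q+1]^{2q+1}$ that contains $[-1,1]^{2q+1}$. Write it as $x\mapsto(\theta(x),\zeta(x))\in\R^{2q}\times\R$.

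The objectives are indexed by the pairs $(\omega,\sigma)$, where $\omega$ is a possible itinerary and $\sigma$ assigns a sign $\sigma_c$ to each word. There are at most $4^n$ of them. The opponent has an idle action, with payoff vector $0$, and an action $(h,s)$ for each history $h$ and each sign $s$. With $c$ the last word of $h$, the payoffs are
\begin{equation}
\label{eq:game}
r_{\omega,\sigma}\bigl(x,(h,s)\bigr)=
\begin{cases}
g_{\omega,c}\bigl(\theta(x)\bigr)+\gamma\,s\,\bigl(\sigma_c-\zeta(x)\bigr)&\text{if $h$ is on $\omega$},\\[2pt]
-L&\text{otherwise}.
\end{cases}
\end{equation}
They are affine in $x$, so they define a finite game. Since $\xi_i\leq N$, the first line is bounded in absolute value by $U=C_qN$, for some $C_q\geq2$ that depends only on $q$. We choose
\[
\eta=\frac{\gamma}{2U}\leq\frac14\qquad\text{and}\qquad L=\frac{2U}{\eta}=\frac{4U^2}{\gamma}.
\]

\begin{lemma}
\label{lm:dual}
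In the game~\eqref{eq:game}, the negative orthant satisfies the dual condition~\eqref{eq:dual}.
\end{lemma}

\begin{proof}
Let $y$ be a mixed action of the opponent. We may assume that it puts no mass on the idle action. Histories form a rooted tree, in which a child is obtained by appending one word. Let $Y(h)$ be the $y$-mass of the actions whose history is $h$ or a descendant of $h$. It equals $1$ at the root.

Choose $h$ with $Y(h)\geq\eta$ such that all children of $h$ have $Y<\eta$. Let $h'$ be a child of $h$ with the largest value of $Y$, and put $\mu=Y(h')$; if $h$ has no child, put $\mu=0$. Let $c$ and $c'$ be the last words of $h$ and $h'$. Choose $\zeta\in\{-1,1\}$ such that $\zeta\,\bigl(y(h,1)-y(h,-1)\bigr)\geq0$. Let $x^0$ and $x^1$ be mixed actions with images $(\theta_c,\zeta)$ and $(\theta_{c'},\zeta)$. The response is
\[
x=(1-\lambda)\,x^0+\lambda\,x^1,\qquad\text{where }\lambda=\mu/\eta<1
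\]
(and $x=x^0$ when $\mu=0$).

Fix an objective $(\omega,\sigma)$, and let $o$ be the mass of the actions whose history is not on $\omega$. If $o\geq\eta$, then $r_{\omega,\sigma}(x,y)\leq U-L\eta<0$. So assume $o<\eta$. Then $h$ is on $\omega$, since otherwise $o\geq Y(h)$.

Call an action with history on $\omega$ \emph{early} if this history is $h$ or an ancestor of $h$, and \emph{late} otherwise. The late actions all lie in the subtree of a single child of $h$. They have mass at most $\mu$ and contribute at most $\mu U$ to $r_{\omega,\sigma}(x,y)$. The early actions have mass at least $1-2\eta\geq1/2$.

Against $x^0$, the total contribution of the early actions is nonpositive. Indeed, by Lemma~\ref{lm:penalty}(a), an action at a strict ancestor of $h$ pays at most $-3\gamma+2\gamma$, and the two actions at $h$ contribute $\gamma\,(y(h,1)-y(h,-1))(\sigma_c-\zeta)\leq0$. This settles the case $\mu=0$. If $\mu>0$, there are two cases.
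\begin{itemize}
\item If $h'$ is on $\omega$, then every early action pays at most $-\gamma$ against $x^1$, again by Lemma~\ref{lm:penalty}(a). Hence $r_{\omega,\sigma}(x,y)\leq-\lambda\gamma/2+\mu U=0$.
\item If $h'$ is not on $\omega$, then $o\geq\mu$. Hence $r_{\omega,\sigma}(x,y)\leq\lambda U+\mu U-L\mu=\mu U(1-1/\eta)\leq0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Objectives can be duplicated, so it suffices to use at most $d$ of them. For $A\leq28$ the claimed bound is $\kappa_A/\sqrt T$. It follows from~\eqref{eq:signs}, applied to the two-expert game with $\zeta=2x_1-1$ and payoffs divided by $2$.

Let $A\geq29$ and $q=\lfloor A/2\rfloor-1$, so that $A\geq2q+2$ and $6/q\leq12/(A-3)\leq14/A<1/2$. Let $k$ be the largest integer such that $n=k^{q^2}\leq\min\{\log_4d,T\}$. Then $n\geq2^{-q^2-1}\min\{\ln d,T\}$. Consider the game~\eqref{eq:game}, and put $M=\lfloor T/n\rfloor\geq T/(2n)$.

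The opponent draws $\omega$ and devotes $M$ rounds to each of the $n$ words $c$, in increasing order. If $c\in\omega$, he plays $(h,s_t)$ in these rounds, where $h=\{c'\in\omega:c'\leq c\}$ and the $s_t$ are independent uniform signs. In all other rounds he is idle. For $c\in\omega$, let $\sigma_c$ be the sign of the sum of the $s_t$ over the rounds devoted to $c$. Ties and the remaining $\sigma_c$ are set to $1$.

Consider a round $t$ devoted to $c$, and condition on the event that a given history $h$ with last word $c$ is on $\omega$. The mixed action $x_t$ is then a function of the earlier signs and of the decision-maker's own randomization. It is thus independent of $(\omega,s_t)$. So $s_t\,\zeta(x_t)$ has mean zero, and by Lemma~\ref{lm:penalty}(b), so does $g_{\omega,c}(\theta(x_t))$. By~\eqref{eq:signs}, the expected total payoff of the objective $(\omega,\sigma)$ is therefore at least
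\[
\gamma\;\E|\omega|\;\sqrt{M/3}\geq\gamma\,2^{-q}\sqrt{nT/6}.
\]
Dividing the payoffs by $L$ puts them in $[-1,1]$ and preserves Lemma~\ref{lm:dual}. The distance to $\R^d_-$ is at least the value of any coordinate, so
\[
\Val(A,d,T)\geq\frac{\gamma}{L}\,2^{-q}\sqrt{\frac{n}{6T}}=\frac{2^{-q}}{4\sqrt6}\Bigl(\frac\gamma U\Bigr)^2\sqrt{\frac nT}.
\]
Up to a factor that depends only on $q$, the ratio $\gamma/U$ equals $k^{-3q}=n^{-3/q}$. The right-hand side is thus a constant times $n^{1/2-6/q}/\sqrt T\geq n^{1/2-14/A}/\sqrt T$, as required.
\end{proof}

\subsection{Discussion}

\paragraph{Is the factor $\sqrt{\ln d}$ needed?}
For $T\geq\log_4d$, the game above does not depend on $T$. Theorem~\ref{th:lower} therefore also bounds the constant in front of $T^{-1/2}$ in a fixed game, as $T\to\infty$. For $A=2$ this constant is at most $76$ in all games, by Theorem~\ref{th:main}. For each fixed $A\geq29$ it is unbounded over games, and can be as large as $\kappa_A(\ln d)^{1/2-14/A}$.

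\paragraph{What is left open.}
We determine the exponent exactly for $A=2$, and only up to a factor $14$ in general. The constant $\kappa_A$ is very small, so the lower bound says little when $A$ grows with $T$. For $A\geq3$ and $T$ much larger than $\ln d$, we do not know whether $\sqrt{(\ln d)/T}$ can be improved. Finally, Lemma~\ref{lm:dual} uses mixed responses, so we do not claim that the exponent in Theorem~\ref{th:pure} has the best order.

\section{Applications}
\label{sec:appli}

\subsection{Global costs and sample path constraints}

These two problems were introduced by \citet{EKMM09} and \citet{MTY09}, and extended to unknown games by \citet{MPS14}. In the first one, the average payoff is evaluated by a function $G:E\to\R$. In the second one, each $m_a$ consists of a reward and of a family of costs indexed by an arbitrary set, all in $[-1,1]$. One assumes that for each $m\in\cK$ some mixed action makes all costs nonpositive. Let $u^\star(m)$ be the largest reward of such a mixed action, and let $\vex[u^\star]$ be the largest convex function below $u^\star$.

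\begin{corollary}
If $G$ is $1$-Lipschitz, then for every $\Psi$ the clearing strategy ensures
\[
G(\ol r_T)\leq\sup\bigl\{G(r):r\in S^\Psi(\ol m_T)\bigr\}+76\,B\,T^{-1/A}.
\]
In the constrained problem, let $\Psi(m)$ attain $u^\star(m)$. Then all average costs are at most $76\,T^{-1/A}$ and the average reward is at least $\vex[u^\star](\ol m_T)-76\,T^{-1/A}$, whatever the number of constraints.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem~\ref{th:main}. For the second one, apply it in supremum norm. Every point of $S^\Psi(\ol m_T)$ has nonpositive costs and a reward of the form $\sum_i\lambda_iu^\star(m_i)\geq\vex[u^\star](\ol m_T)$.
\end{proof}

\subsection{Arbitrary decision rules}

Let $\cB$ be any set of outcomes, and let $\Delta(\cB)$ be the set of finitely supported distributions on it. A decision rule is any map $\psi:\Delta(\cB)\to\cA$. It need not maximize an expected utility: it may involve quantiles, variances or distorted probabilities. Call a distribution on $\cA\times\cB$ \emph{consistent} with $\psi$ if it has the form $\sum_i\lambda_i\,\delta_{\psi(y_i)}\otimes y_i$. These are the joint laws of action and outcome for an agent who observes a signal $i$, computes the correct posterior $y_i$, and applies $\psi$.

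\begin{corollary}
For every $\psi$ there is a randomized strategy with the following property. For every sequence of outcomes $b_t$ fixed in advance and every $T$, the empirical distribution of $(a_t,b_t)_{t\leq T}$ is at expected $\ell_1$-distance at most $110\,T^{-1/A}$ from the set of distributions that are consistent with $\psi$ and have the same marginal on $\cB$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:pure} in $E=\ell_1(\cA\times\cB)$, with moves $m(y)=(\delta_a\otimes y)_{a\in\cA}$, response $\Psi(m(y))=\psi(y)$, and $m_t=m(\delta_{b_t})$.
\end{proof}

Such guarantees are usually obtained by applying $\psi$ to calibrated forecasts, at a rate that depends on $|\cB|$. Here no outcome needs to occur twice.

\subsection{Repeated games with incomplete information}

In the model of \citet{AM95}, a state in $\{1,\ldots,d\}$ is drawn from a prior $p$ and told to the maximizer only. It selects a coordinate of a finite game $r:\cA\times\cB\to[-1,1]^d$, which is played for $T$ rounds with observed actions. The uninformed minimizer has action set $\cA$. Let $v_T(p)$ be the value for the average payoff, and let $u(p)=\min_x\max_y\langle p,r(x,y)\rangle$. Aumann and Maschler showed that $v_T\geq\cav[u]$, the concavification of $u$, and that $v_T\to\cav[u]$. \citet{Ney13} bounded the difference in terms of the entropy of $p$.

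\begin{corollary}
For all $d$, $\cB$, $r$ and $p$, we have $v_T(p)-\cav[u](p)\leq76\,T^{-1/A}$. For each $T$, some such game has $v_T(p)-\cav[u](p)\geq\kappa_A\,T^{-\min\{1/2,\,14/A\}}$.
\end{corollary}

\begin{proof}
The first part follows the classical reduction to approachability. We may assume that $p$ has full support. Choose $\ell\in\R^d$ with $\langle p,\ell\rangle=\cav[u](p)$ and $\langle p',\ell\rangle\geq u(p')$ for all $p'$. For each $y$, the minimax theorem gives
\[
\min_x\max_{p'}\,\langle p',r(x,y)-\ell\rangle=\max_{p'}\min_x\,\langle p',r(x,y)-\ell\rangle\leq0 .
\]
So $\ell+\R_-^d$ satisfies~\eqref{eq:dual}. The minimizer follows the strategy of Theorem~\ref{th:main}, drawing $a_t$ from $x_t$ with fresh randomness. In each state $i$ the expected average payoff is then at most $\ell_i+76\,T^{-1/A}$.

For the second part, take the game from the proof of Theorem~\ref{th:lower} with $d=4^T$. The dual condition gives $u\leq0$, hence $\cav[u]\leq0$. Let $p$ be the law of the random objective used in that proof. The maximizer draws his whole sequence of actions from its conditional law given the state. This reproduces the joint law used there, and hence the same lower bound on the expected payoff.
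\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:addresses}}
\label{app:addresses}

We place the words on a Cantor set in $\R^q$, and lift it by one piecewise affine approximation of the paraboloid for each level. Here $|\cdot|$ is the Euclidean norm.

Let $\rho=1/(4qk)$, and fix a bijection $\iota$ from $\{1,\ldots,N\}$ to $\{0,\ldots,k-1\}^q\subset\R^q$. For $0\leq i\leq q$, put $p_i(c)=\sum_{l=1}^i\rho^l\,\iota(c_l)$, and let $p(c)=p_q(c)$. For $i\leq l\leq q$, since $\rho\leq1/k$,
\begin{equation}
\label{eq:tail}
|p_l(c)-p_i(c)|\leq\sqrt q\,\frac{(k-1)\rho^{i+1}}{1-\rho}\leq\sqrt q\,k\,\rho^{i+1}\leq\frac{\rho^i}{4}.
\end{equation}
In particular $|p_l(c)|\leq1/4$. Define
\[
z_i(c)=|p(c)|^2-|p(c)-p_i(c)|^2,\qquad
\theta_c=\bigl(p(c),z_1(c),\ldots,z_q(c)\bigr)\in[-1,1]^{2q},
\]
and, for $1\leq i\leq q$ and $(p,z)\in\R^q\times\R^q$,
\[
f_{c,i}(p,z)=z_i-2\langle p_i(c),p\rangle+|p_i(c)|^2 .
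\]
All coefficients lie in $[-1,1]$, and
\begin{equation}
\label{eq:fvalue}
f_{c,i}(\theta_{c'})=|p(c')-p_i(c)|^2-|p(c')-p_i(c')|^2 .
\end{equation}
This vanishes when $p_i(c)=p_i(c')$, which proves (a).

Suppose now that $c$ and $c'$ differ within their first $i$ letters, and let $\delta=|p_i(c')-p_i(c)|$. The points $p_i(c)$ and $p_i(c')$ belong to $\rho^i\mathbb Z^q$, and they are distinct by uniqueness of expansions in the integer base $1/\rho\geq k$. So $\delta\geq\rho^i$. By~\eqref{eq:fvalue} and~\eqref{eq:tail},
\[
f_{c,i}(\theta_{c'})=\delta^2+2\bigl\langle p_i(c')-p_i(c),\,p(c')-p_i(c')\bigr\rangle\geq\delta^2-\frac{\delta\rho^i}{2}\geq\frac{\delta^2}{2}.
\]
For $i=q$ this is at least $\rho^{2q}/2=3\gamma$, which proves (c). For $i<q$, the same two relations give
\[
f_{c,i+1}(\theta_{c'})\leq|p(c')-p_{i+1}(c)|^2\leq\Bigl(\frac{\rho^i}4+\delta+\frac{\rho^i}4\Bigr)^2\leq\frac94\,\delta^2\leq5f_{c,i}(\theta_{c'}),
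\]
which proves (b). \qed

\section{Proof of Proposition~\ref{prop:adaptive}}
\label{app:adaptive}

The objectives are the sequences $\omega=(\sigma_1,\phi_1,\ldots,\sigma_T,\phi_T)$, with $\sigma_t\in\{1,2\}$ and $\phi_t\in\{0,1\}$. The actions of the opponent are the words $b=(\sigma_1,\phi_1,\ldots,\phi_{t-1},\sigma_t)$, for $1\leq t\leq T$. Set
\[
R_\omega(a,b)=
\begin{cases}
\phi_t\bigl(\ind_{\{a\neq\sigma_t\}}-8\,\ind_{\{a=\sigma_t\}}\bigr)&\text{if $b$ is the prefix of $\omega$ that ends at $\sigma_t$},\\
-8&\text{if $b$ is not a prefix of $\omega$},
\end{cases}
\]
and let the payoffs be $r_\omega=(4R_\omega-1)/33\in[-1,1]$.

\paragraph{The dual condition holds with pure responses.}
Given $y$, we need an action $a$ with $R_\omega(a,y)\leq1/4$ for all $\omega$. The actions of the opponent, together with the empty word, form a tree under the prefix order. Choose a node $b$ whose subtree has $y$-mass at least $1/8$, while the subtree of each of its children has mass less than $1/8$.

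If $b$ is not a prefix of $\omega$, then $R_\omega(a,y)\leq1-8/8=0$ for both actions. So assume that it is. The prefixes of $\omega$ longer than $b$ then contribute at most $1/8$, and the words that are not prefixes of $\omega$ contribute at most $0$. If $b$ is empty, either action therefore works. Otherwise $b$ ends at some $\sigma_t$. Let $P$ be the mass of the prefixes of $b$ that end at some $\sigma_s$ with $s<t$, $\phi_s=1$ and $\sigma_s\neq\sigma_t$. It depends only on $b$ and $y$.
\begin{itemize}
\item If $P\leq1/8$, take $a=\sigma_t$. The word $b$ and its prefixes contribute at most $P$, so $R_\omega(a,y)\leq1/4$.
\item If $P>1/8$, take $a\neq\sigma_t$. The prefixes counted in $P$ contribute $-8P<-1$, and all other words together contribute at most $1$.
\end{itemize}

\paragraph{An adaptive opponent.}
At round $t$ he draws $\sigma_t$ uniformly, independently of the past and of $a_t$, and plays $b_t=(\sigma_1,\phi_1,\ldots,\phi_{t-1},\sigma_t)$. After observing $a_t$ he sets $\phi_t=\ind_{\{a_t\neq\sigma_t\}}$. For the resulting $\omega$ we have $R_\omega(a_t,b_t)=\phi_t$, which has mean $1/2$. The coordinate $\omega$ of $\wt r_T$ thus has expectation $1/33$. \qed

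\end{document}
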